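# The Worst-Case Ratio of LP-Guided Set Packing in Spectrum Auctions Is (2+o(1)) n^{1/4}

Claude

*Autonomous unpublished manuscript*

We determine the worst-case performance of Nguyen's approximation algorithm for the complete set packing problem (CSPP). The algorithm solves the LP relaxation, selects a best packing from the subsets suggested by the LP solution, and repeats on the remaining objects. We take the suggested subsets to be the support of an optimal LP solution, together with any further subsets of zero reduced cost. For spectrum auctions with $n$ objects, quadratic synergies and arbitrary positive parameters, we prove that the algorithm comes within a factor $2n^{1/4}+1$ of the LP bound. We then construct auctions with polynomially many bidders on which every run misses the optimal packing by a factor $(2-o(1))n^{1/4}$, although the integrality gap tends to one. For synergies of any fixed order $p>1$, the worst-case ratio is $(p+o(1))n^{(p-1)/(2p)}$. The lower bound also applies to diving on the largest LP variable. Finally, we show that changing one vector in the algorithm lowers its ratio in spectrum auctions to 2, which is known to be the best factor attainable in polynomial time unless P = NP.

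*Key words:* Set Packing Problem; Spectrum Auctions; Winner Determination Problem; Restricted Master Heuristic; Worst-case Analysis.

## 1. Introduction and Literature Review

### 1.1. The Complete Set Packing Problem (CSPP)

An instance of the CSPP consists of a set $\mathcal N$ of $n$ objects and a payoff $v(S)\ge 0$ for every $S\subseteq\mathcal N$, with $v(\emptyset)=0$. A *packing* is a family of pairwise disjoint nonempty subsets, and $f^*_{IP}$ denotes the largest total payoff of a packing. For a vector $\boldsymbol y$ we write $y(S)=\sum_{j\in S}y_j$. The LP relaxation on a set $\mathcal M\subseteq\mathcal N$ of objects, and its dual, are

$$
\begin{aligned}
L(\mathcal M)&=\max\Big\{\sum_{\emptyset\ne S\subseteq\mathcal M}v(S)x_S:\ \sum_{S\ni j}x_S\le1\ \ \forall j\in\mathcal M,\ \ \boldsymbol x\ge0\Big\}\\
&=\min\big\{y(\mathcal M):\ y(S)\ge v(S)\ \ \forall S\subseteq\mathcal M,\ \ \boldsymbol y\ge0\big\}.
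\end{aligned}
$$

We put $f^*_{LP}=L(\mathcal N)$. A nonempty subset is *tight* for $\boldsymbol y$ if $y(S)=v(S)$, i.e. if its column has zero reduced cost.

### 1.2. Packing Heuristics Guided by the LP Solution

Nguyen [8] solves the LP by constraint generation and then solves a small integer program over the subsets that the LP solution suggests. The selected objects are deleted and the procedure is repeated. This scheme is a relative of the restricted master and diving heuristics of branch-and-price (Sadykov et al. [9]) and of RENS (Berthold [3]).

No worst-case guarantee is given in [8], and we are not aware of a later one. In the spectrum auction experiments of [8], the ratio of the payoff found to $f^*_{LP}$ falls from about 97% at $n=25$ to about 86% at $n=200$. This raises the question of how far it can fall, and whether the relaxation or the selection rule is responsible.

For explicitly listed subsets, Halldórsson [7] gives an $O(\sqrt n)$-approximation for weighted set packing. Projective planes are the classical examples in which a fractional packing is much larger than any integral one (Füredi [6]). Such examples do not settle our question. In the CSPP every part of a bundle is also available, and the algorithm recomputes its candidates after each round.

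### 1.3. The Winner Determination Problem in Spectrum Auctions

In a *spectrum auction of order $p$*, object $j$ has a weight $w_j>0$, and bidder $i$ has an interest set $\phi_i\subseteq\mathcal N$ and a parameter $\mu_i>0$. The payoffs are

$$
v(S)=w(S)+s(S),\qquad s(S)=\max_i\ \mu_i\,w(S\cap\phi_i)^p. \tag{1}
$$

We call $s(S)$ the *synergy* of $S$. The model of [8, subsection 3.1] is the case $p=2$.

Other algorithms achieve a constant factor in this model. Abraham et al. [1] obtain the factor $p$ by randomised LP rounding for hypergraph valuations of rank $p$, which cover (1) for integer $p$. Cardinal and Dumeunier [4] consider partitions of a ground set into parts, each contained in a member of a given set system. They show that the greedy algorithm approximates the maximum sum of squared part sizes within a factor 2, and that any smaller constant factor is NP-hard to achieve. Taking all $w_j=1$ and all $\mu_i$ equal to a large constant transfers this hardness to (1) with $p=2$.

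### 1.4. Contributions

Our results concern the algorithm of [8] when its candidates include the support of an optimal LP solution and are all tight. This covers the support itself, the columns of an optimal basis, and the family of all binding dual constraints.

1. We prove the guarantee $p\,n^{(p-1)/(2p)}+1$ whenever $v^{1/p}$ is subadditive (Theorem 1). For the spectrum auctions of [8] this is $2n^{1/4}+1$.

2. We show that the guarantee is asymptotically exact, including its leading constant, for auctions of every fixed order $p>1$ (Theorem 2). The lower bound holds against the integer optimum and for every way of breaking ties. It also holds for two other standard selection rules (Corollary 1).

3. We show that a different linear estimate of the value of the remaining objects gives the ratio $p$ (Theorem 3). For $p=2$ this factor was already attainable by other methods. The new point is that it can be attained within the scheme of [8].

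These are worst-case results, and they make no claim about the random instances tested in [8]. That paper also permits candidates supplied by other heuristics. Theorems 1 and 2 do not cover such candidates unless they are tight.

Section 2 proves the guarantee, Section 3 constructs the matching auctions, Section 4 gives the modified algorithm, and Section 5 concludes.

## 2. A Performance Guarantee for the Packing Algorithm

### 2.1. The Algorithm

Let $c_j=v(\{j\})$. The algorithm of [8] estimates the value of the unselected objects by the sum of their entries in $\boldsymbol c$. Equivalently, it maximises the total *reduced payoff* $v(S)-c(S)$ of the subsets that it selects.

> **Algorithm 1** LP-Guided Packing (Nguyen [8])
>
> **Initialisation:** Set $\mathcal M=\mathcal N$ and $f_{sub}=0$.
>
> **while** $L(\mathcal M)>0$ **do**
>
> **1.** Find optimal primal and dual solutions $\boldsymbol x,\boldsymbol y$ on $\mathcal M$. Choose a family $\mathcal I$ of tight subsets that contains the support of $\boldsymbol x$.
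>
> **2.** Find a nonempty packing $\mathcal P\subseteq\mathcal I$ that maximises $\sum_{S\in\mathcal P}(v(S)-c(S))$.
>
> **3.** Add $\sum_{S\in\mathcal P}v(S)$ to $f_{sub}$ and delete the objects of $\mathcal P$ from $\mathcal M$.
>
> **end while**
>
> Return $f_{sub}$.

Dual feasibility gives $y_j\ge c_j$, so every tight subset satisfies $v(S)=y(S)\ge c(S)$. Requiring $\mathcal P$ to be nonempty therefore does not change the optimal value in step (2), and it ensures termination. Every object left at the end has $c_j=0$. Hence

$$
\text{a run that has reached }\mathcal M\text{ collects at least }c(\mathcal M)\text{ from then on.} \tag{2}
$$

### 2.2. The Gain in One Round

The first lemma is an application of the fractional local ratio method of Bar-Yehuda et al. [2], which Chan and Lau [5] use for hypergraph matching.

**LEMMA 1.** *Let $\boldsymbol x$ be a feasible LP solution on at most $n$ objects. For every subfamily $\mathcal F$ of its support and all real numbers $(r_S)_{S\in\mathcal F}$, there is a packing $\mathcal P\subseteq\mathcal F$ with*

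$$
\sum_{S\in\mathcal P}r_S\ \ge\ \frac1{\sqrt n}\sum_{S\in\mathcal F}r_Sx_S .
$$

*Proof* We use induction on $|\mathcal F|$. The empty family is trivial, and we may discard every $S$ with $r_S\le0$.

There is a set $T\in\mathcal F$ such that the members of $\mathcal F$ meeting $T$ have total $\boldsymbol x$-value at most $\sqrt n$. Indeed, any member with at most $\sqrt n$ objects has this property. If every member is larger, then the total value of $\mathcal F$ is at most $n/\sqrt n$.

Put $r'_S=r_S-r_T$ if $S$ meets $T$, and $r'_S=r_S$ otherwise, so that $r'_T=0$. Apply the induction hypothesis to $\mathcal F\setminus\{T\}$ and $r'$. Add $T$ to the resulting packing if it fits. The final packing $\mathcal P$ contains a set that meets $T$, so

$$
\sum_{S\in\mathcal P}r_S\ \ge\ r_T+\frac1{\sqrt n}\sum_{S\in\mathcal F}r'_Sx_S\ \ge\ \frac1{\sqrt n}\sum_{S\in\mathcal F}r_Sx_S .\qquad\square
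$$

Take $r_S=v(S)-c(S)$ and note that $\sum_Sx_Sc(S)\le c(\mathcal M)$. The payoff $g$ collected in a round is at least its reduced payoff, and therefore

$$
g\ \ge\ \frac{L(\mathcal M)-c(\mathcal M)}{\sqrt n}. \tag{3}
$$

### 2.3. The Loss in One Round

We say that $v$ has *order at most $p$* if $v(S\cup T)^{1/p}\le v(S)^{1/p}+v(T)^{1/p}$ for all disjoint $S,T$. The payoffs (1) have this property. Indeed, $v^{1/p}$ is the $\ell_p$-norm of the pair of subadditive functions $w(S)^{1/p}$ and $\max_i\mu_i^{1/p}w(S\cap\phi_i)$.

**LEMMA 2.** *Let $v$ have order at most $p\ge1$, let $\boldsymbol y$ be dual feasible on $\mathcal M$, and let $R\subseteq\mathcal M$. Then*

$$
L(\mathcal M)^{1/p}\le L(\mathcal M\setminus R)^{1/p}+y(R)^{1/p}.
$$

*Proof* Let $\boldsymbol x$ be optimal on $\mathcal M$. Subadditivity and Minkowski's inequality give

$$
L(\mathcal M)^{1/p}\le\Big(\sum_Sx_S\,v(S\setminus R)\Big)^{1/p}+\Big(\sum_Sx_S\,v(S\cap R)\Big)^{1/p}.
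$$

The sets $S\setminus R$ with values $x_S$ form a feasible solution on $\mathcal M\setminus R$, so the first sum is at most $L(\mathcal M\setminus R)$. The second sum is at most $\sum_Sx_S\,y(S\cap R)\le y(R)$. □

**THEOREM 1.** *If $v$ has order at most $p>1$, then every run of Algorithm 1 satisfies*

$$
f^*_{LP}\le\big(p\,n^{(p-1)/(2p)}+1\big)f_{sub}.
$$

*Proof* Let $\rho=p\,n^{(p-1)/(2p)}+1$. We show by induction on $|\mathcal M|$ that a run that has reached $\mathcal M$ collects at least $L/\rho$ from then on, where $L=L(\mathcal M)$. If $c(\mathcal M)\ge L/\rho$, this follows from (2).

Otherwise, let $R$ be the set of objects deleted in the next round, let $g$ be the payoff collected, and let $L'=L(\mathcal M\setminus R)$. By (3), we have $L/g\le\sqrt n\,\rho/(\rho-1)$. The selected subsets are tight, so $g=y(R)$. Convexity of $t\mapsto t^p$ and Lemma 2 now give

$$
L-L'\ \le\ pL^{1-1/p}\big(L^{1/p}-L'^{1/p}\big)\ \le\ p\,(L/g)^{1-1/p}g\ \le\ p\,n^{(p-1)/(2p)}\frac{\rho}{\rho-1}\,g\ =\ \rho g .
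$$

The later rounds collect at least $L'/\rho$ by induction, and $g+L'/\rho\ge L/\rho$. □

For $p=2$, a round gains at least about $L/\sqrt n$, and a gain of $g$ lowers the LP value by at most $2\sqrt{Lg}$. To show that Theorem 1 is sharp, we must make both estimates nearly exact in every round of a long run.

## 3. A Matching Lower Bound in Spectrum Auctions

We arrange the objects in levels. A projective plane at the bottom level makes all candidates intersect, so that each round selects a single bundle. The top level has a low dual price but contributes much to the payoffs of the other candidates. The algorithm selects this level, and the same situation then arises one level down.

### 3.1. Construction of the Auctions

Fix $p>1$ and $0<\varepsilon<\min\{1,p-1\}$. Fix an integer $k$ with

$$
k>(2p+2)/\varepsilon\qquad\text{and}\qquad k^{1-p}\le\varepsilon/4 .
$$

Let $q$ be a large prime. Throughout this section, asymptotic notation refers to $q\to\infty$ with $p,\varepsilon,k$ fixed. Define

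$$
\delta=\frac1{\lceil q^{1/p}\rceil},\qquad \theta=\frac{1+\varepsilon}{q\delta},\qquad W_r=(1+\delta)^r,\qquad U_r=\big(1+(p-\varepsilon)\delta\big)^{r-1},\qquad \lambda_r=\frac{U_r}{W_{r-1}} .
$$

We have $q\delta^p\le1$, $\delta\to0$ and $q\delta\to\infty$. Since $p-\varepsilon>1$, the sequence $\lambda_r$ increases strictly from $\lambda_1=1$. Let $m$ be the least index with $\lambda_m\ge q$. Then $m=O(q^{1/p}\log q)=o(q)$.

We take $q$ large enough that $\theta\le1/k$, $1/(q+1)\le\delta/k$ and $q>2k$, and that

$$
\big(1+(p-\varepsilon)\delta\big)\Big(1+\frac{2\delta}k\Big)\left(\frac{1+\delta+\delta/k}{(1+\delta)(1+\delta-\delta/k)}\right)^{p}<1. \tag{4}
$$

This is possible because the left side of (4) equals 1 at $\delta=0$, where its derivative is $-\varepsilon+(2p+2)/k<0$.

**Objects.** Level $V_0$ consists of the pairs $(\xi,\zeta)$ with $\xi\in\mathbb F_q\cup\{\infty\}$ and $\zeta\in\mathbb F_q$, each of weight $1/(q+1)$. For $a,b\in\mathbb F_q$, define the *line*

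$$
B_{ab}=\{(\xi,a\xi+b):\xi\in\mathbb F_q\}\cup\{(\infty,a)\}.
$$

We use only the following properties of $V_0$.

- Its total weight is $q$, and each line has weight 1.
- Each object has weight at most $1/(q+1)$ and lies on exactly $q$ lines.
- Any two lines share objects of total weight at least $1/(q+1)$.

These properties are preserved if one object is split into several objects that share its weight and lie on the same lines. We allow such a split in order to adjust $n$.

For $1\le r\le m$, level $V_r$ consists of the $kq$ objects $(r,h,a)$ with $h\in\{1,\dots,k\}$ and $a\in\mathbb F_q$. Each has weight $\omega_r=\delta W_{r-1}/k$.

Put $\mathcal N_r=V_0\cup\dots\cup V_r$ and $\mathcal N=\mathcal N_m$. Then $w(\mathcal N_r)=qW_r$. For $r\ge1$, every object of $\mathcal N_r$ has weight at most $\omega_r$.

**Prices.** For $1\le r\le m$, define $\boldsymbol y^r$ on $\mathcal N_r$ by

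$$
y^r_j=\begin{cases}\lambda_rw_j&\text{if }j\in\mathcal N_{r-1},\\ \theta\lambda_rw_j&\text{if }j\in V_r.\end{cases}
$$

Thus $y^r(\mathcal N_{r-1})=qU_r$ and $y^r(V_r)=(1+\varepsilon)U_r$.

**Bidders.** For $1\le r\le m$, the *bundles of stage $r$* are of three kinds.

1. The whole level $V_r$.
2. The *plain* bundles, one for each $a,b\in\mathbb F_q$ and $h\in\{1,\dots,k\}$:
$$
G^r_{abh}=B_{ab}\ \cup\ \{(t,h',a):1\le t<r,\ 1\le h'\le k\}\ \cup\ \{(r,h',a):h'\ne h\}.
$$
3. For each $j\in\mathcal N_{r-1}$, one *extended* bundle $G_j\cup\{j\}$, where $G_j$ is some plain bundle of stage $r$ that does not contain $j$.

We call the plain and extended bundles *line bundles*. The extended ones serve to make the dual solution unique. For every bundle $\phi$ of stage $r$, we introduce a bidder with interest set $\phi$ and parameter

$$
\mu_\phi=y^r(\phi)/w(\phi)^p .
$$

The part of a plain bundle of stage $r$ that lies in $\mathcal N_{r-1}$ has weight $W_{r-1}$ and price $U_r$. Its $k-1$ objects in $V_r$ add at most $\theta\delta U_r\le\delta U_r/k$ to the price. An extension adds at most $\lambda_r\omega_r=\delta U_r/k$. Hence every line bundle $G$ of stage $r$ satisfies

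$$
w(G)\ge(1+\delta-\delta/k)W_{r-1},\qquad U_r\le y^r(G)\le(1+2\delta/k)U_r. \tag{5}
$$

Since $k\ge3$, it follows that

$$
\mu_G\ \le\ \bar\mu_r:=\frac{(1+2\delta/k)\,U_r}{(1+\delta-\delta/k)^p\,W_{r-1}^p}\ \le\ \frac{U_r}{W_{r-1}^p}. \tag{6}
$$

The sequence $\bar\mu_r$ is decreasing, because $1+(p-\varepsilon)\delta<(1+\delta)^p$.

We need one further estimate. Let $G$ be a line bundle of stage at least $r$, and let $C\subseteq V_r$ have $i\ge1$ objects. By (6) and $q\delta^p\le1$,

$$
\frac{\mu_G\,w(C)^p}{y^r(C)}\ \le\ \frac{U_r}{W_{r-1}^p}\cdot\frac{(i\omega_r)^{p-1}}{\theta\lambda_r}\ =\ \frac{(i\delta/k)^{p-1}}{\theta}\ \le\ \frac{(i/k)^{p-1}}{1+\varepsilon}. \tag{7}
$$

### 3.2. Solving the LP in Each Round

**LEMMA 3.** *Let $1\le r\le m$. Every nonempty $S\subseteq\mathcal N_r$ satisfies $s(S)\le y^r(S)$. Equality holds exactly when $S$ is a bundle of stage $r$.*

*Proof* Fix a bundle $\phi$ of stage $t$. All prices are positive, so adding objects outside $\phi$ raises the price of a set without raising this bidder's synergy. It therefore suffices to prove, for nonempty $S\subseteq\phi\cap\mathcal N_r$, that

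$$
\mu_\phi w(S)^p<y^r(S)\qquad\text{unless }t=r\text{ and }S=\phi .
$$

In the excepted case, equality holds by the definition of $\mu_\phi$.

*Case 1: $t\ge r$ and $\phi=V_t$.* If $t>r$, there is no such $S$. If $t=r$, prices on $V_r$ are proportional to weights, so $\mu_\phi w(S)^p=y^r(S)\,(w(S)/w(V_r))^{p-1}$. The claim follows.

*Case 2: $t\ge r$ and $\phi$ is a line bundle.* Put $F=\phi\cap\mathcal N_r$ and $C=\phi\cap V_r$. We first check these two sets.

We have $1\le|C|\le k+1$ and $(1+1/k)^{p-1}\le e^{\varepsilon/2}<1+\varepsilon$. Thus (7) gives

$$
\mu_\phi w(C)^p<y^r(C). \tag{8}
$$

If $t=r$, then $F=\phi$ and $\mu_\phi w(F)^p=y^r(F)$. If $t>r$, then $F$ consists of a line $B_{ab}$, all objects with last coordinate $a$ in levels $1,\dots,r$, and at most one further object. Hence $y^r(F)>U_r$ and

$$
w(F)\le W_r+\omega_r=(1+\delta+\delta/k)W_{r-1}.
$$

By (6) and (4),

$$
\mu_\phi w(F)^p\ \le\ \bar\mu_{r+1}(1+\delta+\delta/k)^pW_{r-1}^p\ <\ U_r\ <\ y^r(F). \tag{9}
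$$

Now let $\psi$ be the piecewise linear function through $(0,0)$, $(w(C),y^r(C))$ and $(w(F),y^r(F))$. The price per unit weight is $\theta\lambda_r$ on $C$, and it has the larger value $\lambda_r$ on $F\setminus C$. Therefore $y^r(S)\ge\psi(w(S))$ for all $S\subseteq F$.

The function $u\mapsto\mu_\phi u^p-\psi(u)$ is convex on each of $[0,w(C)]$ and $[w(C),w(F)]$. It is zero at $0$, negative at $w(C)$ by (8), and nonpositive at $w(F)$. It is therefore negative on $(0,w(F))$. By (9), it is also negative at $w(F)$ when $t>r$. This proves the claim.

*Case 3: $t<r$.* Here $S\subseteq\mathcal N_t\subseteq\mathcal N_{r-1}$. Cases 1 and 2, applied with $t$ in place of $r$, give

$$
\mu_\phi w(S)^p\le y^t(S)\le\lambda_tw(S)<\lambda_rw(S)=y^r(S).\qquad\square
$$

**LEMMA 4.** *Let $1\le r\le m$. The unique optimal dual solution on $\mathcal N_r$ is $\boldsymbol w+\boldsymbol y^r$, and its tight subsets are exactly the bundles of stage $r$. Every optimal primal solution has $x_{V_r}\ge1/k$ and $x_G\le2/q$ for each line bundle $G$.*

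*Proof* By Lemma 3, $\boldsymbol w+\boldsymbol y^r$ is feasible and has the stated tight subsets.

Give the value $1/(kq)$ to every plain bundle of stage $r$ and the value $1/k$ to $V_r$. An object of $\mathcal N_{r-1}$ lies in $kq$ plain bundles. An object of $V_r$ lies in $(k-1)q$ plain bundles and in $V_r$. So every object is covered exactly once.

Next take a small $\eta>0$. For each $j\in\mathcal N_{r-1}$, move the amount $\eta$ from $G_j$ to $G_j\cup\{j\}$, and then increase the value of $V_r$ by $\eta$. Every object is now covered $1+\eta$ times. Dividing by $1+\eta$ gives an exact cover whose support consists of all bundles of stage $r$. By complementary slackness, this cover and $\boldsymbol w+\boldsymbol y^r$ are both optimal.

It follows that every optimal dual solution is tight on all bundles of stage $r$. Comparing $G_j$ with $G_j\cup\{j\}$ determines its entry for each $j\in\mathcal N_{r-1}$. For each $a$, the plain bundles then determine all sums of $k-1$ of the entries for $(r,1,a),\dots,(r,k,a)$. These sums determine the entries themselves, which proves uniqueness.

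Now let $\boldsymbol x$ be any optimal primal solution. It uses only bundles of stage $r$, and it covers every object exactly once because all dual prices are positive. Let $X$ be its total value on line bundles. Each line bundle has weight between $1$ and $1+1/(q+1)$ in $V_0$, and $w(V_0)=q$. Hence

$$
q-1\le\frac{q(q+1)}{q+2}\le X\le q .
$$

Counting the objects of $V_r$ gives $kq=(k-1)X+kq\,x_{V_r}$, so $x_{V_r}\ge1/k$.

Finally, let $G$ be a line bundle built on $B_{ab}$. Add the constraints of the objects in $B_{ab}$, each multiplied by its weight. This gives $1\ge x_G+(X-x_G)/(q+1)$, so $qx_G\le q+1-X\le2$. □

### 3.3. The Packing Found by the Algorithm

**LEMMA 5.** *For $1\le r\le m$, a round of Algorithm 1 that starts from $\mathcal N_r$ selects $\mathcal P=\{V_r\}$.*

*Proof* By Lemma 4, all candidates are bundles of stage $r$, and $V_r$ is one of them. Any two line bundles meet in $V_0$, and every line bundle meets $V_r$. Thus $\mathcal P$ consists of a single bundle.

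The additive parts of the payoffs cancel, so the reduced payoff of $S$ is $s(S)-\sum_{j\in S}s(\{j\})$. For a line bundle, Lemma 3 and (5) bound this by $(1+2\delta/k)U_r<(1+\varepsilon/2)U_r$.

An object $j\in V_r$ belongs only to $V_r$ and to line bundles of stage at least $r$. The bidder for $V_r$ gives $\{j\}$ the synergy $(kq)^{1-p}y^r_j$. By (7) with $i=1$, the other bidders give it at most $k^{1-p}y^r_j$. The reduced payoff of $V_r$ is therefore at least

$$
(1-k^{1-p})\,y^r(V_r)\ \ge\ (1-\varepsilon/4)(1+\varepsilon)U_r\ \ge\ (1+\varepsilon/2)U_r .
$$

Hence $V_r$ is the unique best choice. □

**THEOREM 2.** *Fix $p>1$ and $0<\kappa<p$. For every sufficiently large $n$, there is a spectrum auction of order $p$ with $n$ objects and $O(n^{1+1/(2p)}\log n)$ bidders in which every run of Algorithm 1 satisfies*

$$
f^*_{IP}\ \ge\ \kappa\,n^{(p-1)/(2p)}f_{sub}.
$$

*In these auctions, $f^*_{IP}/f^*_{LP}\to1$ as $n\to\infty$.*

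*Proof* Choose $\varepsilon$ with $(p-\varepsilon)/(1+\varepsilon)>\kappa$. Before any splitting, the construction has $q(q+1)+kqm=(1+o(1))q^2$ objects. Take the largest prime $q$ for which this number is at most $n$, and split one object of $V_0$ to obtain exactly $n$ objects. The prime number theorem gives $n=(1+o(1))q^2$. There are at most $m(kq^2+n+1)=O(n^{1+1/(2p)}\log n)$ bidders.

Since $\lambda_m\ge q$, we have $U_m\ge qW_{m-1}$. Consequently,

$$
q\le U_m\qquad\text{and}\qquad w(\mathcal N)=qW_m\le2U_m .
$$

Also $W_{m-1}^p\ge U_m\ge q$, so $W_{m-1}\to\infty$.

By Lemma 5, every run selects $V_m,V_{m-1},\dots,V_1$ in turn. By Lemma 3, whatever it then selects from $V_0$ has total synergy at most $y^1(V_0)=q$. Summing a geometric series, we obtain

$$
f_{sub}\ \le\ w(\mathcal N)+q+(1+\varepsilon)\sum_{r=1}^mU_r\ \le\ (1+o(1))\,\frac{1+\varepsilon}{(p-\varepsilon)\delta}\,U_m. \tag{10}
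$$

On the other hand, the $q$ sets $G^m_{a01}\setminus V_0$ with $a\in\mathbb F_q$ are pairwise disjoint. Each is obtained by removing weight 1 from a plain bundle, which by (5) has weight at least $W_{m-1}$ and synergy at least $U_m$. Therefore

$$
f^*_{IP}\ \ge\ qU_m\big(1-1/W_{m-1}\big)^p=(1-o(1))\,qU_m. \tag{11}
$$

Lemma 4 gives $f^*_{LP}=w(\mathcal N)+y^m(\mathcal N)\le(q+4)U_m$, so $f^*_{IP}/f^*_{LP}\to1$. Finally, divide (11) by (10) and use $q\delta=(1+o(1))\,n^{(p-1)/(2p)}$. □

Theorems 1 and 2 show that the worst-case ratio of Algorithm 1 on auctions of fixed order $p>1$ is $(p+o(1))n^{(p-1)/(2p)}$. This holds whether the ratio is measured against $f^*_{IP}$ or $f^*_{LP}$. For $p=2$ and rational $\varepsilon$, the auctions have rational data of polynomial encoding length.

The same auctions defeat two other common rules.

**COROLLARY 1.** *Theorem 2 remains true if step (2) of Algorithm 1 is replaced by either of the following:*

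*(a) select a packing of largest total payoff from $\mathcal I$ (the restricted master rule);*

*(b) select one subset with the largest value $x_S$ (the diving rule).*

*Proof* It suffices to verify the conclusion of Lemma 5. Under (a), the packing is again a single bundle. The synergy $(1+\varepsilon)U_r$ of $V_r$ exceeds that of every line bundle by (5). Its weight $q\delta W_{r-1}$ also exceeds theirs for large $q$, since a line bundle of stage $r$ has weight at most $W_r$. Under (b), Lemma 4 gives $x_{V_r}\ge1/k>2/q\ge x_G$ for every line bundle $G$. □

## 4. Improving the Linear Estimate

The singleton payoffs understate the damage caused by deleting an object. Using the dual prices for $\boldsymbol c$ would not exclude the run above, because every candidate would then have reduced payoff zero. We instead derive $\boldsymbol c$ from the primal solution.

Consider an auction of order $p$ and an optimal solution $\boldsymbol x$ on $\mathcal M$. For each $S$ in its support, choose a bidder $i$ who attains the maximum in (1). Divide $v(S)$ among the objects $j\in S$ by setting

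$$
\sigma_{Sj}=\begin{cases}w_j+\mu_i\,w(S\cap\phi_i)^{p-1}w_j&\text{if }j\in\phi_i,\\ w_j&\text{otherwise,}\end{cases}
\qquad\text{and put}\qquad \hat c_j=\sum_{S\ni j}x_S\,\sigma_{Sj}.
$$

**THEOREM 3.** *In a spectrum auction of order $p>1$, suppose that step (2) of Algorithm 1 uses $\hat{\boldsymbol c}$, recomputed in each round, in place of $\boldsymbol c$. Then every run satisfies $f^*_{LP}\le p\,f_{sub}$.*

*Proof* Since $\sum_{j\in S}\sigma_{Sj}=v(S)$, we have $\hat c(\mathcal M)=L(\mathcal M)$. Hence

$$
\sum_Sx_S\big(v(S)-\hat c(S)\big)\ge L(\mathcal M)-\hat c(\mathcal M)=0 .
$$

Some subset in the support thus has nonnegative reduced payoff. The payoff $g$ collected in the round and the deleted set $R$ consequently satisfy $g\ge\hat c(R)$.

Convexity of $t\mapsto t^p$, applied to the bidder chosen for $S$, gives

$$
v(S\setminus R)\ge v(S)-p\sum_{j\in S\cap R}\sigma_{Sj}.
$$

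Multiplying by $x_S$ and summing over $S$ yields

$$
L(\mathcal M\setminus R)\ge L(\mathcal M)-p\,\hat c(R)\ge L(\mathcal M)-pg .
$$

The theorem follows by summing over the rounds. □

The proof needs only one subset of nonnegative reduced payoff in each round. For $p=2$, the factor 2 is therefore obtained with at most $n$ LP solves and no integer program. By the hardness result of [4] stated in subsection 1.3, no polynomial-time algorithm has a smaller constant ratio unless P = NP.

## 5. Conclusion

With candidates taken from the LP support and other tight subsets, the packing algorithm of [8] has worst-case ratio $(2+o(1))n^{1/4}$ in spectrum auctions. For synergies of fixed order $p>1$, the ratio is $(p+o(1))n^{(p-1)/(2p)}$. The loss comes from the selection rule: our auctions have an integrality gap tending to one, and a different linear estimate reduces the ratio to $p$ with the same candidates.

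Our construction uses unequal object weights and more bidders than objects. We leave open the exact ratio when all weights are equal, and when the number of bidders is at most $n$.
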